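# Probabilistic Forwarding on Finite Grids: The Sharp Finite-Size Error and the Optimal Redundancy for Long Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source at the centre of an $m\times m$ grid encodes $k$ data packets into $n$ coded packets, and every other node relays each new packet with probability $p$. Vinay Kumar and Kashyap found the limit, as $m\to\infty$ with $k$, $n$ and a super-critical $p$ fixed, of the expected fraction of nodes that can decode. We show that the error in their formula is $O(\min\{1,L(p)\ln(2k)/m\})$, uniformly in $k$, $n$ and super-critical $p$, where $L(p)$ is the characteristic length of site percolation. For large $m$ and $p$ bounded away from $1$, the worst $n$ attains this order. We then minimize over $n$ the expected number of transmissions needed for an expected fraction $1-\delta\ge 3/4$ of the nodes to decode. For $k\ge C\delta^{-2}\ln^3(1/\delta)$ and large $m$, the minimum is $p_ckm^2\,(1-\Theta(\delta/\ln(1/\delta)))$, and we determine the optimal $n$ up to constant factors. It grows polynomially with $m$, and beats every fixed $n$ by a factor bounded away from $1$. For $k\le c\delta^{-2}/\ln(1/\delta)$, the limit formula does predict the minimum cost correctly.

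## I. Introduction

Energy-constrained nodes in an ad-hoc network need broadcast protocols that use few transmissions and no knowledge of the topology. Probabilistic forwarding [1] is such a protocol: a node relays each new packet with probability $p$. It can be combined with erasure coding [2], so that any $k$ out of $n$ coded packets suffice to recover the message. A *near-broadcast* occurs when the expected fraction of nodes that can decode is at least $1-\delta$. The design problem is to choose $n$ so that a near-broadcast costs as few transmissions as possible.

Vinay Kumar and Kashyap [3] analyzed this scheme on the $m\times m$ grid using site percolation. Let $p_c$ be the critical probability, $\theta(p)$ the percolation probability, and $\theta^+=\theta(p)/p$. Their main theorem concerns the protocol run on all of $\mathbb Z^2$, with $k$, $n$ and $p>p_c$ fixed. It states that the expected fraction of the grid that can decode converges to
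$$\sum_{t=k}^n\sum_{j=k}^t\binom nt\binom tj(\theta^+)^{t+j}(1-\theta^+)^{n-j}=\mathbb P\big(\mathrm{Bin}(n,(\theta^+)^2)\ge k\big).\tag{1}$$
The journal version [4] obtains this limit for the protocol on the finite grid itself, and [5] carries the approach to random geometric graphs. In these results the parameters stay fixed while the network grows. They therefore cannot locate the best $n$ on a given network, which is the aim stated in [3], [4].

In this paper, we replace the limit (1) by an estimate that is uniform in $k$, $n$ and $p>p_c$. We also show that its error term has the right order for large $m$ and $p$ bounded away from $1$ (Theorem III.3). We then determine the optimal $n$ up to constant factors, when $\delta\le1/4$ and both $k$ and $m$ are large in terms of $\delta$ (Theorem IV.1). In this regime, optimizing (1) gives the wrong minimum cost, even as $m\to\infty$. Up to logarithmic factors, this failure begins at $k=\delta^{-2}$ (Theorem IV.2).

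Our tools come from Kesten's theory of near-critical percolation [6], [7]. Finite-size scaling for a single percolation was studied by Borgs, Chayes, Kesten and Spencer [8]. The poorer reception of boundary nodes, which drives our results, was observed in simulations in [1].

Section II sets up the problem. Section III estimates the number of successful receivers, and Section IV treats the number of transmissions. The proofs are in the appendix.

## II. Problem Formulation

Let $\|\cdot\|$ be the maximum norm on $\mathbb Z^2$. Put $\Lambda_r(v)=\{z:\|z-v\|\le r\}$ and $\partial\Lambda_r(v)=\{z:\|z-v\|=r\}$, omitting $v$ when it is the origin $\mathbf 0$. For odd $m=2M+1\ge3$, the network is $\Gamma_m=\Lambda_M$ with nearest-neighbour links. The distance from $v$ to its boundary is $d(v)=M-\|v\|$.

The source $\mathbf 0$ sends all $n\ge k$ packets to its neighbours. Any other node, on first receiving a packet, sends it to all its neighbours with probability $p$, independently of all other decisions. Each such sending counts as one transmission.

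Let $R_{k,n}$ be the number of nodes, including the source, that obtain at least $k$ packets. Define
$$p_{k,n,\delta}=\inf\{p:\mathbb E[R_{k,n}]\ge(1-\delta)m^2\}.$$
Let $\tau_{k,n,\delta}$ be the expected number of transmissions at $p=p_{k,n,\delta}$, and put $\tau^*_{k,\delta}=\min_{n\ge k}\tau_{k,n,\delta}$. The minimum exists because $\tau_{k,n,\delta}\ge n$.

Write $q_v$ for the probability that $v$ obtains a given packet, so that $q_{\mathbf 0}=1$. Put
$$\bar q=m^{-2}\sum_{v\in\Gamma_m}q_v,\qquad F_n(q)=\mathbb P(\mathrm{Bin}(n,q)\ge k).$$

**Lemma II.1.** *We have $\mathbb E[R_{k,n}]=\sum_vF_n(q_v)$, and the expected number of transmissions is $n(1-p)+npm^2\bar q$. Both are continuous and non-decreasing in $p$.*

*Proof.* The packets spread independently. A node $v\ne\mathbf 0$ transmits a given packet with probability $pq_v$. Each $q_v$ is the probability of an increasing event depending on finitely many decisions. ∎

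Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $p_0\in(p_c,1)$ and $K\ge1$ in statements involving these parameters. We write $f\asymp g$ for $cg\le f\le Cg$.

## III. Finite Grids

### A. Near-critical site percolation on $\mathbb Z^2$

Declare each site open with probability $p$, independently. Open paths use nearest-neighbour steps. Closed $*$-paths may also use diagonal steps, and an open path cannot cross one.

Let $\sigma_p(r)$ be the probability of an open left-right crossing of $[0,r]^2$, and fix a sufficiently small $\epsilon_0>0$. The *characteristic length* $L=L(p)$ is the least $r\ge1$ with $\sigma_p(r)\ge1-\epsilon_0$ if $p>p_c$, or with $\sigma_p(r)\le\epsilon_0$ if $p<p_c$. It is finite and monotone on each side of $p_c$, and tends to $\infty$ as $p\to p_c$. Set $L(p_c)=\infty$.

Let $\pi_p(r)$ be the probability of an open path from $\mathbf 0$ to $\partial\Lambda_r$, and put $\pi(r)=\pi_{p_c}(\lceil r\rceil)$. An *arm from $s$ to $t$* is an open path from $\partial\Lambda_s$ to $\partial\Lambda_t$ inside $\{s\le\|z\|\le t\}$. Let $\pi_p(s,t)$ be the probability of such an arm, and $h_p(s,t)$ the probability of one in the upper half-plane $\{z_2\ge1\}$.

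Besides the FKG inequality, we use the following known facts. They can be found in [6] and in [7, Secs. 3, 4, 6, 7]. See [7, Sec. 8.1] for the square lattice.

**(P1)** *Russo–Seymour–Welsh bounds.* Let $1/8\le p\le p_0$ and $1\le r\le KL$. A rectangle of width $r$ and length at most $Kr$ has a lengthwise open crossing with probability at least $c$. The same holds for closed $*$-crossings.

**(P2)** *Exponential decay.* Consider such a rectangle for any $r\ge1$. If $p>p_c$, it has a lengthwise open crossing with probability at least $1-Ce^{-cr/L}$. If $p<p_c$, it has an open crossing in the short direction with probability at most $Ce^{-cr/L}$.

**(P3)** *Stability and gluing of arms.* For $p>p_c$, we have $\theta(p)\asymp\pi(L)$. For $p\ge1/8$ and $1\le s\le t\le KL$, we have
$$\pi_p(t)\asymp\pi(t),\qquad \pi_p(s,t)\asymp\pi(t)/\pi(s),\qquad h_p(s,2t)\asymp h_p(s,t),$$
and $h_p(2s,t)\asymp h_p(s,t)$ if $2s\le t$.

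**(P4)** *Polynomial bounds.* For $1\le s\le t$, we have $\pi(t)\le Ct^{-c}$ and $\pi(t)/\pi(s)\ge c\sqrt{s/t}$.

The last bound follows from the argument of van den Berg and Kesten [9]. A crossing of $\Lambda_{2t}$ yields two disjoint arms from $s$ to $t$ around one of $O(t/s)$ points on the midline, so $(t/s)\pi_{p_c}(s,t)^2\ge c$.

### B. Relating percolation to reception probabilities

Call a node open if it would relay a given packet. A node $v\neq\mathbf 0$ obtains the packet exactly when some path from $\mathbf 0$ to $v$ in $\Gamma_m$ has all its interior sites open. Hence
$$p^2q_v=\mathbb P(\mathbf 0\longleftrightarrow v\text{ in }\Gamma_m).\tag{2}$$
Our first proposition bounds $q_v$ up to constants.

**Proposition III.1.** *Let $p\ge1/8$ and $\rho=\min\{L,M\}$.*

*(a) For $v\ne\mathbf 0$, we have $q_v\le C\pi(\min\{\|v\|,L\})^2$. If $p<p_c$ and $\|v\|\ge8L$, then $q_v\le C\pi(L)^2e^{-c\|v\|/L}$.*

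*(b) If $p\le p_0$ and $\|v\|\le\rho/3$, then $q_v\ge c\pi(\rho)^2$. In particular, $\bar q\ge c(\rho/m)^2\pi(\rho)^2$ for $p\le p_0$.*

*(c) If $p\le p_0$, $m\le KL$ and $\|v\|\ge m/5$, then $q_v\le C\big(\frac{d(v)+1}{m}\big)^c\pi(m)^2$.*

The second compares $q_v$ with $Q=Q(p):=(\theta(p)/p)^2$. Its errors are relative to $Q$. This matters because $Q$ tends to $0$ as $p\downarrow p_c$.

**Proposition III.2.** *Let $p>p_c$.*

*(a) If $\|v\|\ge L$, then $q_v\le Q(1+Ce^{-c\|v\|/L})$. If $\|v\|\le L$, then $q_v\le CQL/(1+\|v\|)$.*

*(b) For all $v$, we have $q_v\ge Q(1-Ce^{-cd(v)/L})$. In particular, $\bar q\ge Q(1-CL/m)$.*

*(c) There is $A=A(p_0)\ge 4$ such that, if $p\le p_0$ and $m\ge AL$, then*
$$q_v\le Q(1-ce^{-Cd(v)/L})\quad\text{whenever }d(v)\le m/A,$$
*and $\bar q\le Q(1-cL/m)$.*

### C. Analysis of the number of successful receivers

The expression in (1) is $F_n(Q)$. Its worst-case error on $\Gamma_m$ is
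$$\Delta(k,p,m)=\sup_{n\ge k}\big|m^{-2}\,\mathbb E[R_{k,n}]-F_n(Q)\big|.$$
The main result of this section determines the order of this error. It is proved in Section C of the appendix.

**Theorem III.3.** *For all $p>p_c$, $k\ge1$ and odd $m\ge3$,*
$$\Delta(k,p,m)\le C\min\Big\{1,\frac{L(p)\ln(2k)}m\Big\}.$$
*Conversely, for $p_c<p\le p_0$, $k\ge1$ and odd $m\ge m_0(p_0)$,*
$$\Delta(k,p,m)\ge c\min\Big\{1,\frac{L(p)\ln(2k)}m\Big\}.$$

Fixing $k$, $n$ and $p$ recovers the limit (1). If instead $k$ and $p\in(p_c,p_0]$ vary with $m$, then (1) is asymptotically correct, uniformly in $n$, if and only if $L(p)\ln(2k)=o(m)$.

## IV. The Optimal Number of Coded Packets

In this section, $0<\delta\le1/4$ and
$$\gamma=\frac{\delta}{\ln(1/\delta)}.$$

Proposition III.2 suggests a way to save energy. When $L$ is a small multiple of $m$, the boundary layer receives fewer packets and so transmits fewer. This saves a fraction of order $L/m$ of all transmissions. The boundary nodes may fail to decode, but a near-broadcast can give up a layer of width of order $\delta m$. Beyond that layer, the relative loss in reception is at most $Ce^{-c\delta m/L}$. The two effects balance at $L\asymp\gamma m$. The next theorem shows that this choice is optimal for large $k$.

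**Theorem IV.1.** *There are absolute constants $C_0,\delta_0,c,C>0$ such that the following hold for $0<\delta\le 1/4$, $k\ge C_0\delta^{-2}\ln^3(1/\delta)$ and odd $m\ge m_1(\delta)$.*

*(a) The minimum cost satisfies*
$$1-C\gamma\le\frac{\tau^*_{k,\delta}}{p_ckm^2}\le1-c\gamma.$$

*(b) Every minimizer $n^*$ of $\tau_{k,n,\delta}$ satisfies*
$$\frac{ck}{\pi(\gamma m)^2}\le n^*\le\frac{Ck}{\pi(\gamma m)^2}.$$

*(c) The probability $p^*=p_{k,n^*,\delta}$ satisfies $L(p^*)\ge c\gamma m$. If $\delta\le\delta_0$, then also $p^*>p_c$ and $L(p^*)\le C\gamma m$.*

By (P4), $n^*/k$ lies between $c(\gamma m)^c$ and $C\gamma m$. On the triangular lattice, $\pi(r)=r^{-5/48+o(1)}$ [10]. If the same holds here, as expected, then $n^*=km^{5/24+o(1)}$ for fixed $\delta$. We neither prove nor use this exponent.

We next compare the true minimum with the one predicted by (1). Let $p_n$ solve $F_n(Q(p_n))=1-\delta$, and put $\varphi_n=np_nQ(p_n)$. This is the estimate of $\tau_{k,n,\delta}/m^2$ proposed in [3]. Let $\varphi^*=\inf_{n\ge k}\varphi_n$.

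**Theorem IV.2.** *Fix $k\ge1$ and $0<\delta\le1/4$. For each fixed $n$, we have $\tau_{k,n,\delta}/m^2\to\varphi_n$ as $m\to\infty$. Moreover, there are absolute constants $c_0,c>0$ such that:*

*(a) if $k\le c_0\delta^{-2}/\ln(1/\delta)$, then $\lim_{m\to\infty}\tau^*_{k,\delta}/m^2=\varphi^*$;*

*(b) if $k\ge C_0\delta^{-2}\ln^3(1/\delta)$, then $\limsup_{m\to\infty}\tau^*_{k,\delta}/m^2\le(1-c\gamma)\varphi^*$.*

Thus the limit in $m$ and the optimization over $n$ commute in the first range, but not in the second. We leave open the gap between the two ranges, and the location of the minimizer for small $k$. Our constants are not explicit, so the theorem does not classify the case $k=100$, $\delta=0.1$ simulated in [3].

## Appendix

### A. Binomial tails

Differentiation gives
$$qF_n'(q)=k\,\mathbb P(\mathrm{Bin}(n,q)=k).\tag{3}$$
Thus $|F_n(q)-F_n(Q)|\le k|\ln(q/Q)|$. Treating $q\ge Q/2$ and $q<Q/2$ separately, we get
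$$|F_n(q)-F_n(Q)|\le\min\{1,\,2k|q/Q-1|\}.\tag{4}$$
A binomial variable with integer mean has that mean as a median [11]. Hence
$$F_n(q)\le\tfrac12\ \text{ if }nq\le k-1,\qquad F_n(q)\ge\tfrac12\ \text{ if }nq\ge k.\tag{5}$$
We also use Markov's inequality $F_n(q)\le nq/k$, and the Chernoff bound
$$1-F_n(q)\le e^{-(\mu-k)^2/(2\mu)}\qquad\text{for }nq\ge\mu\ge k.\tag{6}$$

### B. Derivations of results for reception probabilities

Call a square of $s\times s$ sites, $s\ge3$, *framed* if each of the four strips of thickness $\lfloor s/3\rfloor$ along its sides has a lengthwise open crossing. The union of these crossings is its *frame*. A frame of $\Lambda_r(v)$ contains a circuit surrounding $\Lambda_{\lfloor r/3\rfloor}(v)$.

A *ladder* is a finite or infinite sequence of squares $S_0\subset S_1\subset\cdots$ whose side doubles at each step, except that the last step may increase it by a smaller factor. The ladder is *open* if every $S_j$ is framed, and each rectangle formed by the rows of $S_j$ and the columns of $S_{j+1}$ has an open left-right crossing. That crossing meets the frames of both squares. So all the frames of an open ladder are connected within $\bigcup_jS_j$.

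For $p>p_c$, summing (P2) over the scales shows that a ladder whose first square has side $s$ satisfies
$$\mathbb P(\text{the ladder is open})\ge1-Ce^{-cs/L}.\tag{7}$$

We also need to know that half-plane arms are polynomially rarer than arms in the plane. Inequalities of this kind at $p_c$ go back to Kesten and Zhang [12]. We include a proof of the uniform version needed here.

**Lemma B.1.** *For $1/8\le p\le p_0$ and $1\le s\le t\le KL$, we have $h_p(s,t)\le C(s/t)^c\,\pi(t)/\pi(s)$.*

*Proof.* First let $t=4^Js$ with $J\ge1$. For $u=4^js$, $0\le j<J$, let $E_u$ be the event that there is

1. an upper half-plane arm from $s$ to $2u$;
2. an open circuit around $\mathbf 0$ in $\{u\le\|z\|\le2u\}$;
3. an arm from $u$ to $t$ in the lower half-plane $\{z_2\le-1\}$;
4. no upper half-plane arm from $2u+1$ to $4u$.

The first three events are increasing, and the fourth depends on different sites. By FKG, (P1) and (P3),
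$$\mathbb P(E_u)\ge c\,h_p(s,2u)h_p(u,t)\ge c\,h_p(s,u)h_p(2u,t)\ge c\,h_p(s,t).$$
Each $E_u$ yields an arm from $s$ to $t$. The events are disjoint, because condition 4 for $u$ contradicts condition 1 for any $u'\ge4u$. Therefore, by (P3) and (P4),
$$h_p(s,4^Js)\le\frac CJ\,\pi_p(s,4^Js)\le\frac{C'}J\,\frac{\pi(2\cdot4^Js)}{\pi(s)},$$
where $C'$ does not depend on $J$.

Fix $J\ge2C'$ and put $s_i=(2\cdot4^J)^is$. For general $t$, let $N$ be the largest index with $s_N\le t$. The annuli from $s_i$ to $4^Js_i$ are disjoint, so $h_p(s,t)\le2^{-N}\pi(s_N)/\pi(s)$. Since $s_N\asymp t$, the lemma follows from (P4). ∎

*Proof of Proposition III.1.* We use (2), (P3) and (P4) throughout.

(a) We may assume $\|v\|\ge3$. Let $r=\min\{L,\lfloor\|v\|/3\rfloor\}$. An open path from $\mathbf 0$ to $v$ joins $\mathbf 0$ to $\partial\Lambda_r$ and $v$ to $\partial\Lambda_r(v)$. These two boxes are disjoint, so $p^2q_v\le\pi_p(r)^2$.

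If $\|v\|\ge8L$, the path also contains an arm from $s=\lfloor\|v\|/4\rfloor$ to $2s$. This annulus is disjoint from both boxes. The arm crosses one of four rectangles in the short direction, so for $p<p_c$ (P2) supplies the extra factor.

(b) Suppose that $\Lambda_\rho$ is framed, that $\mathbf 0\longleftrightarrow\partial\Lambda_{2\rho}$, and that $v\longleftrightarrow\partial\Lambda_{2\rho}(v)$. Both paths meet the frame before leaving $\Lambda_\rho\subseteq\Gamma_m$. By FKG and (P1), $q_v\ge c\pi_p(2\rho)^2$.

(c) Put $s=d(v)+1$ and $t=\lfloor m/20\rfloor$. If $3s>t$, the claim follows from (a). Otherwise, let $y$ be the first site outside $\Gamma_m$ on a shortest straight line from $v$ to the exterior. The regions $\Lambda_t$, $\Lambda_s(v)$ and $\{3s\le\|z-y\|\le t\}$ are disjoint. A path from $v$ to $\mathbf 0$ in $\Gamma_m$ crosses the last one within a half-plane. By Lemma B.1,
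$$p^2q_v\le\pi_p(t)\,\pi_p(s)\,h_p(3s,t)\le C(s/t)^c\pi(t)^2.\qquad∎$$

*Proof of Proposition III.2.* Write $\theta=\theta(p)$.

(a) If $\mathbf 0\longleftrightarrow\partial\Lambda_r$ and an infinite ladder starting at $\Lambda_r$ is open, then $\mathbf 0\longleftrightarrow\infty$. By FKG and (7), $\theta\ge\pi_p(r)(1-Ce^{-cr/L})$. So for an absolute constant $B\ge3$,
$$\pi_p(r)\le\theta(1+Ce^{-cr/L})\qquad\text{for }r\ge BL.\tag{8}$$
For $\|v\|\ge4BL$, apply (8) to the bound $p^2q_v\le\pi_p(\lfloor\|v\|/3\rfloor)^2$. For the remaining $v\neq\mathbf 0$, use Proposition III.1(a), the relation $Q\asymp\pi(L)^2$ and (P4). For $v=\mathbf 0$, use $Q\ge c/L$, which also follows from (P3) and (P4).

(b) We may assume $v\ne\mathbf 0$ and $d(v)\ge1$. Any subsquare of $\Gamma_m$ of side $s$ lies in a subsquare of side $\min\{2s,m\}$. Hence there is a ladder from $\Lambda_{d(v)}(v)$ to $\Gamma_m$.

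Suppose that this ladder is open and that both $\mathbf 0$ and $v$ are connected to infinity. Then $v$ is connected to the first frame and $\mathbf 0$ to the last, in both cases inside $\Gamma_m$. By FKG and (7), $p^2q_v\ge\theta^2(1-Ce^{-cd(v)/L})$. The bound on $\bar q$ follows because at most $4m$ sites share a value of $d(v)$.

(c) Let $d=d(v)\le m/A$ and $r=\lfloor\|v\|/3\rfloor$. For large $A$, we have $r\ge m/10$. We construct an event on which $v$ reaches infinity, but only by leaving the grid close to $v$.

By (7), we can choose an integer $w\asymp L$ such that any ladder with first side $2w+1$ is open with probability at least $1/2$. Put $\bar d=d+w$. Take coordinates centred at $v$, oriented so that $\Gamma_m\subset\{z_1\le\bar d\}$. Consider the following events.

1. The square $\Lambda_w(v)$ is framed, and $v\longleftrightarrow\partial\Lambda_w(v)$.
2. The rectangle $[-w,\bar d+2w+1]\times[-w,w]$ has an open left-right crossing.
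3. A fixed infinite ladder in $\{z_1>\bar d\}$, starting at $[\bar d+1,\bar d+2w+1]\times[-w,w]$, is open.
4. Each of the three rectangles $[-2w,\bar d]\times[w+1,2w]$, $\ [-2w,\bar d]\times[-2w,-w-1]$ and $[-2w,-w-1]\times[-2w,2w]$ has a lengthwise closed $*$-crossing.

Event 1 has probability at least $\theta/2$, and event 3 at least $1/2$. Events 2 and 4 each have probability at least $ce^{-Cd/L}$, by gluing $O(1+d/L)$ crossings from (P1) with FKG. Events 1–3 are increasing, and event 4 depends on different sites. So all four occur with probability at least $c\theta e^{-Cd/L}$.

Events 1–3 give $v\longleftrightarrow\infty$. Event 4 confines the cluster of $v$ within $\Gamma_m$ to $[-2w,\bar d]\times[-2w,2w]$. For large $A$, this rectangle lies in $\Lambda_{r-1}(v)$. Therefore
$$\mathbb P(v\longleftrightarrow\partial\Lambda_r(v)\text{ in }\Gamma_m)\le\pi_p(r)-c\theta e^{-Cd/L}.$$
Multiply by the probability $\pi_p(r)$ of the independent connection at the source, and use (8). This gives
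$$q_v/Q\le(1+\eta)(1+\eta-ce^{-Cd/L}),\qquad \eta=C'e^{-c'm/L}.$$
Since $m\ge A(L+d)/2$, for large $A$ we have $3\eta\le\frac c2e^{-Cd/L}$. The pointwise bound follows.

At least $mL$ sites have $d(v)<L$, and each of them has $q_v/Q\le1-c$. By (a), $\sum_v(q_v/Q-1)^+\le CL^2$. Thus $\bar q/Q\le1-cL/m+CL^2/m^2$. Enlarging $A$ completes the proof. ∎

### C. Proof of Theorem III.3

Put $\xi=L\ln(2k)$. Let $S_+$ and $S_-$ be the sums over $v$ of the positive and negative parts of $F_n(q_v)-F_n(Q)$. Then $\mathbb E[R_{k,n}]-m^2F_n(Q)=S_+-S_-$. By (4) and Proposition III.2(a),(b), for every $n$,
$$S_+\le\sum_{j\ge0}(8j+1)\min\{1,Cke^{-cj/L}\}\le C\xi^2,\tag{9}$$
$$S_-\le4m\sum_{j\ge0}\min\{1,Cke^{-cj/L}\}\le Cm\xi.$$
Together with $\Delta\le1$, this proves the upper bound.

For the lower bound, Proposition III.2(c) provides constants $a,b\in(0,1/2]$ such that
$$q_v\le Q(1-bk^{-1/4})\quad\text{if }m\ge AL\text{ and }d(v)\le\min\{a\xi,m/A\}.\tag{10}$$
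Note that, for $0\le\alpha\le1/4$, at least $\alpha m^2$ sites have $d(v)\le\alpha m$. We choose a small $\epsilon\le(\ln2)/A$ in Case 1, and then a large $K\ge A$ in Case 2. Both depend only on $p_0$.

*Case 1: $\xi\le\epsilon m$.* Take $n=\lceil k/Q\rceil$, which exceeds $k$. Let $Q(1-b/\sqrt k)\le q\le Q$. Then $nq\ge k/2$ and $(nq-k)^2\le k$. Also $1-q\ge(1-p_0)^4$, since $\theta/p\le1-(1-p)^4$.

We use Stirling's formula and the bound $D(x\|q)\le(x-q)^2/(q(1-q))$ on the binary Kullback–Leibler divergence. They give
$$\mathbb P(\mathrm{Bin}(n,q)=k)\ge(8k)^{-1/2}e^{-nD(k/n\|q)}\ge c/\sqrt k.$$
Integrating (3) over this range of $q$ and using (10), we find that $F_n(Q)-F_n(q_v)\ge c$ whenever $d(v)\le a\xi$. Hence $S_-\ge cm\xi$. By (9), $S_+\le C\epsilon m\xi$. For small $\epsilon$, we conclude that $\Delta\ge c\xi/m$.

*Case 2: $\xi>\epsilon m$ and $m\ge KL$.* Here $\ln(2k)>\epsilon K$, so a large $K$ forces $k$ to be large. Take $n=\lceil(k+k^{2/3})/Q\rceil$. By (6),
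$$1-F_n(Q)\le e^{-k^{1/3}/4}\le a\epsilon/4.$$
For $d(v)\le a\epsilon m$, (10) gives $nq_v\le k+k^{2/3}+1-bk^{3/4}\le k-1$. By (5), $m^{-2}\mathbb E[R_{k,n}]\le1-a\epsilon/2$. Thus $\Delta\ge a\epsilon/4$.

*Case 3: $m<KL$.* By Proposition III.1(b), there is a constant $b_1\in(0,1]$ such that at least $b_1m^2$ sites have $q_v\ge q':=b_1\pi(m)^2$.

Suppose first that $Q\le b_1q'/8$, and take $n=\lceil k/q'\rceil$. Then $m^{-2}\mathbb E[R_{k,n}]\ge b_1/2$ by (5), while $F_n(Q)\le b_1/4$ by Markov's inequality. So $\Delta\ge b_1/4$.

Suppose instead that $Q>b_1q'/8$. Let $\alpha\le1/10$ and $m\ge1/\alpha$. Proposition III.1(c) gives $q_v\le\eta Q$ for $d(v)\le\alpha m$, where $\eta=C\alpha^c$. Fix $\alpha$ so small that $\eta\le1/8$ and $e^{-1/(32\eta)}\le\alpha/4$, and take $n=\lceil k/(4\eta Q)\rceil$.

Markov's inequality gives $F_n(q_v)\le1/2$ at these sites, so $m^{-2}\mathbb E[R_{k,n}]\le1-\alpha/2$. On the other hand, (6) gives $F_n(Q)\ge1-\alpha/4$. Thus $\Delta\ge\alpha/4$. ∎

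### D. Derivations of results for the optimal number of packets

Fix $p_0=(1+p_c)/2$, so that constants depending on $p_0$ are absolute. Assume throughout that $m$ is large in terms of $\delta$.

We begin with a necessary condition for a near-broadcast. Let $U=\{v:d(v)\le\delta m\}$ and $q_U=\max_{v\in U}q_v$. Then $|U|\ge4\delta(1-\delta)m^2>2\delta m^2$, and $\|v\|\ge m/5$ on $U$. At $p=p_{k,n,\delta}$, at most $\delta m^2$ nodes fail on average, so $F_n(q_U)>1/2$. By (5), Markov's inequality and Lemma II.1,
$$nq_U>\max\{k-1,k/2\},\qquad \tau_{k,n,\delta}\ge npm^2\bar q\ge(k-1)m^2\,\frac{p\bar q}{q_U}.\tag{11}$$

*Proof of Theorem IV.1.*

*Step 1: the upper bound in (a).* Let $a>0$ be a small absolute constant, to be fixed at the end of this step. The constants $c,C$ in this step do not depend on $a$. Put $\ell=\lfloor a\gamma m\rfloor$ and
$$p=\inf\{p'>p_c:L(p')\le\ell\}.$$
Then $p>p_c$. Continuity of the crossing probabilities gives both $L(p)\le\ell$ and $\sigma_p(\ell)\le1-\epsilon_0$. By (P2), the latter implies $L(p)\ge c\ell$. Thus
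$$ca\gamma\le L/m\le a\gamma,$$
and $p\to p_c$ as $m\to\infty$.

Put $\eta=a^2\gamma$. At most $\delta m^2/2$ sites have $d(v)<\delta m/16$. At every other site, Proposition III.2(b) gives
$$q_v\ge Q(1-C\delta^{c/a})\ge Q(1-\eta).$$
For small $a$, the last inequality holds for all $\delta\le1/4$, because $\gamma\ge\delta^2$.

Take $n=\lceil k(1+4\eta)/Q\rceil$, so that $nq_v\ge k(1+2\eta)$ at these sites. By (6), each of them fails with probability at most $e^{-\eta^2k}$. This is at most $\delta^2\le\delta/2$ if $C_0\ge2a^{-4}$. Hence $p_{k,n,\delta}\le p$.

By Lemma II.1 and Proposition III.2(c),
$$\tau_{k,n,\delta}\le nQm^2\Big(p(1-ca\gamma)+\frac1{Qm^2}\Big).$$
We have $nQ\le k(1+5\eta)$ and $Q\ge c/m$. So, for $m$ large in terms of $\delta$,
$$\frac{\tau_{k,n,\delta}}{p_ckm^2}\le(1+5\eta)(1-ca\gamma+\eta)\le1-ca\gamma+8a^2\gamma.$$
Fixing $a$ small enough gives $\tau^*_{k,\delta}\le(1-2c_*\gamma)p_ckm^2$, with $c_*>0$ absolute. Enlarge $C_0$ so that $1/k\le c_*\gamma$. Then also
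$$\tau^*_{k,\delta}\le(1-c_*\gamma)\,p_c(k-1)m^2.\tag{12}$$

From now on, let $n=n^*$ be a minimizer, $p=p^*$ and $x=L(p)/m$. By (11) and (12),
$$p\bar q/q_U\le p_c(1-c_*\gamma).\tag{13}$$

*Step 2: $x\ge c\gamma$.* Suppose that $p<1/8$. Counting self-avoiding paths gives $q_v\le\sum_{j\ge\|v\|}4(3/8)^{j-1}$, so $q_U\le C2^{-m/5}$. By (11), $\tau^*_{k,\delta}\ge n\ge ck2^{m/5}$, which contradicts (12). Hence $p\ge1/8$, and (13) implies $\bar q/q_U\le8$.

If $p<p_c$ and $x\le1/40$, Proposition III.1(a),(b) gives $\bar q/q_U\ge cx^2e^{c/x}$. This tends to $\infty$ as $x\to0$. So there is an absolute $x_1>0$ such that
$$p\le p_c\quad\Longrightarrow\quad x\ge x_1.\tag{14}$$

If $p>p_c$ and $x$ is below a small absolute constant, Proposition III.2(a),(b) gives
$$\frac{\bar q}{q_U}\ge\frac{1-Cx}{1+Ce^{-c/x}}\ge1-C'x.$$
Then (13) forces $x\ge c\gamma$.

Thus $x\ge c\gamma$ in every case. In particular, $p\le p_0$ for large $m$.

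*Step 3: the rest of (c), and the lower bound in (a).* Name the constants in Proposition III.2(c),(b) so that these bounds read
$$q_v\le Q(1-c_1e^{-C_1d(v)/L}),\qquad\bar q\ge Q(1-C_2x).$$
Decrease $x_1$ so that $x_1\le\min\{1/A,\ 1/(2C_2),\ (c_1/C_2)^2\}$.

If $x\ge x_1$, Proposition III.1(b),(c) with $K=1/x_1$ gives $\bar q/q_U\ge c\delta^{-c}$. This exceeds $8$ when $\delta\le\delta_0$, for a small absolute $\delta_0\le1/A$. For such $\delta$ we therefore have $x<x_1$, and $p>p_c$ by (14).

It follows that $q_U\le Q(1-c_1e^{-C_1\delta/x})$. Since (13) now implies $\bar q<q_U$, we obtain
$$e^{-C_1\delta/x}<(C_2/c_1)\,x\le\sqrt x.$$
That is, $x\ln(1/x)\le2C_1\delta$. As $x\le1/4$, this gives $x\le2C_1\delta\le\sqrt\delta$ for small $\delta_0$. Hence $\ln(1/x)\ge\frac12\ln(1/\delta)$, and so $x\le4C_1\gamma$. This proves (c).

Substituting $p>p_c$, $q_U\le Q$ and $\bar q\ge Q(1-C\gamma)$ into (11) proves the lower bound in (a) for $\delta\le\delta_0$. For $\delta>\delta_0$, that bound is trivial once $C$ is large.

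*Step 4: part (b).* We have $\rho=\min\{L,M\}\asymp\gamma m$. For $\delta\le\delta_0$ this follows from (c). For $\delta>\delta_0$ it follows from Step 2, since then $\gamma\asymp1$.

Proposition III.1(a) gives $q_U\le C\pi(\rho)^2$. We also have $\bar q\ge c\pi(\rho)^2$. If $x\ge x_1$, this is Proposition III.1(b). If $x<x_1$, then $p>p_c$ and $\bar q\ge Q/2\asymp\pi(L)^2$. By (11) and (12),
$$\frac k{2q_U}\le n\le\frac{\tau^*_{k,\delta}}{pm^2\bar q}\le\frac{8k}{\bar q}.$$
Finally, $\pi(\rho)\asymp\pi(\gamma m)$ by (P4). ∎

*Proof of Theorem IV.2.* In the plane, $\theta$ is continuous and $\theta(p_c)=0$. So $Q$ is continuous on $[p_c,1]$, with $Q(p_c)=0$ and $Q(1)=1$.

It is also strictly increasing. To see this, use the monotone coupling of $p<p'$. With positive probability, the four neighbours of $\mathbf 0$ are $p$-closed and $p'$-open, and one of them starts an infinite $p'$-open path avoiding $\mathbf 0$.

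Thus $p_n\in(p_c,1)$ is well defined. Theorem III.3, applied on either side of $p_n$, gives $p_{k,n,\delta}\to p_n$. Proposition III.2(b),(c) then gives $\bar q\to Q(p_n)$. By Lemma II.1, $\tau_{k,n,\delta}/m^2\to\varphi_n$.

(b) By (5), $nQ(p_n)>k-1$ for every $n$, so $\varphi^*\ge p_c(k-1)$. The claim follows from (12).

(a) Let $G(\mu)=\mathbb P(\mathrm{Poisson}(\mu)\ge k)$, with derivative $f(\mu)=\mu^{k-1}e^{-\mu}/(k-1)!$. Define $\lambda$ by $G(\lambda)=1-\delta$. We first show that
$$G(\mu)\le1-\delta+f(\lambda)(\mu-\lambda)\qquad\text{for all }\mu\ge0.\tag{15}$$

Put $\omega=\ln(1/\delta)>1$. Since $\delta\ge e^{-\lambda}$, we have $\lambda\ge\omega$. The Poisson form of (6) gives $\lambda-k\le\sqrt{2\lambda\omega}$, and hence $\lambda\le2(k+\omega)$.

Let $w=\sqrt{\lambda/\omega}$. On $[\lambda,\lambda+w]$ we have $-(\ln f)'=(\mu-k+1)/\mu\le4/w$. So $\delta\ge\int_\lambda^{\lambda+w}f\ge e^{-4}wf(\lambda)$, and
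$$\lambda f(\lambda)\le e^4\delta\sqrt{2(k+\omega)\omega}.$$
The hypothesis says that $k\delta^2\omega\le c_0$, which also forces $\delta^2\le c_0$. For small $c_0$, we get $\lambda f(\lambda)<3/4\le G(\lambda)$.

Now $G(0)=0$, and $G$ is convex on $[0,k-1]$ and concave on $[k-1,\infty)$. The inequality $\lambda f(\lambda)<G(\lambda)$ places $\lambda$ in the concave part, so (15) holds on $[k-1,\infty)$. The same inequality gives (15) at $\mu=0$. Convexity extends it to $[0,k-1]$.

The fixed-$n$ limits show that $\limsup_m\tau^*_{k,\delta}/m^2\le\varphi^*$. Take a sequence of values of $m$ attaining the limit inferior, along which the minimizer $n=n^*$ is either constant or tends to infinity. If it is constant, the limit is $\varphi_n\ge\varphi^*$.

Suppose that $n\to\infty$. The Poisson limit theorem, together with the monotonicity of $F_n$ and the continuity of $G$, gives $\sup_q|F_n(q)-G(nq)|\to0$. Averaging (15) at the points $\mu=nq_v$ and using the near-broadcast condition, we obtain $\liminf n\bar q\ge\lambda$.

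Also $\liminf p_{k,n,\delta}\ge p_c$. Otherwise, Proposition III.1(a) and monotonicity in $p$ would make $q_U$ exponentially small in $m$ along a subsequence. By (11), $n$ would be exponentially large, contradicting $n\le\tau^*_{k,\delta}\le\tau_{k,k,\delta}\le km^2$.

Hence $\liminf\tau^*_{k,\delta}/m^2\ge p_c\lambda$. Finally, as $n\to\infty$ we have $nQ(p_n)\to\lambda$ and $p_n\to p_c$. Therefore $p_c\lambda=\lim_n\varphi_n\ge\varphi^*$. ∎
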